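\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\begin{document}

\title{Exact Memory and Cointegrating Ranks for Geometric Functionals of Spherical Gaussian Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study isotropic, stationary Gaussian fields on $\Sp^n\times\mathbb{Z}$, $n\ge2$, which are $C^3$ in space and have power-law memory, with a bound uniform over the multipoles. To every non-zero linear combination of Lipschitz-Killing curvatures of excursion sets, at finitely many levels, we attach an explicit exponent $\theta$, and we prove that its autocovariance is $(c+o(1))\tau^{-\theta}$. The constant $c$ is positive for all combinations if and only if three cubic forms are linearly independent on the most persistent multipoles; two even multipoles among these suffice. Under this condition the cointegrating spaces of all orders are thus determined. For instance, if the monopole and a positive even multipole share the largest memory parameter $d$, the curvatures at $N$ levels have a non-trivial short memory combination exactly when $(N+n)(1-2d)>1$. Under the same memory assumption we prove the averaged periodogram conjecture of Caponera, Marinucci and Vidotto, whenever its normalizing constant is non-zero.

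\begin{itemize}
\item Keywords and Phrases: Lipschitz-Killing Curvatures, Wiener Chaos, Long Memory, Fractional Cointegration, Averaged Periodogram
\item AMS Classification: 60G60; 60D05, 62M10, 62M15
\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{The random fields and their geometric functionals}

Let $n\ge2$, and let $\{Z(x,t),\ (x,t)\in\Sp^n\times\mathbb{Z}\}$ be a centered Gaussian field with unit variance and covariance of the form $\Gamma(\langle x,y\rangle,t-s)$. Let $E_\ell$ be the space of spherical harmonics of degree $\ell$, on which $-\Delta=\lambda_\ell:=\ell(\ell+n-1)$. In real orthonormal bases of these spaces,
\[
Z(x,t)=\sum_{\ell\ge0}\sum_m a_{\ell m}(t)Y_{\ell m}(x).
\]
The $a_{\ell m}$ are independent stationary sequences whose law depends only on $\ell$. We write $r_\ell(\tau)$ for their autocorrelation, with $r_\ell=0$ if the multipole $\ell$ is absent. Two conditions are assumed throughout.

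\begin{itemize}
\item \textbf{Condition A.} (\emph{Smoothness}) Almost surely $Z(\cdot,t)\in C^3(\Sp^n)$.

\item \textbf{Condition B.} (\emph{Memory}) For some $\beta=1-2d_*\in(0,1)$, the numbers $\tau^\beta r_\ell(\tau)$, $\ell,\tau\ge1$, are uniformly bounded. For each $\ell\ge1$ they have a limit $c_\ell\ge0$ as $\tau\to\infty$, and $I_*:=\{\ell\ge1:c_\ell>0\}$ is not empty. For the monopole, either $\tau^{\beta_0}r_0(\tau)\to c_0\in(0,\infty)$ for some $\beta_0=1-2d_0>0$, or $r_0$ decays faster than every power, in which case we set $\beta_0=\infty$.
\end{itemize}

Smoothness and uniformity in $\ell$ are automatic if only finitely many multipoles are present. We put
\[
\alpha:=\min(\beta_0,\beta),\qquad
J:=\begin{cases}I_*\cup\{0\},&\beta_0\le\beta,\\ I_*,&\beta_0>\beta,\end{cases}
\qquad E_J:=\bigoplus_{\ell\in J}E_\ell ,
\]
where the sum is algebraic. We call the elements of $J$ the most persistent multipoles. The variance of a derivative of $Z$ in a unit direction is denoted by $\sigma^2>0$.

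For $0\le k\le n$ and $u\in\mathbb{R}$, consider the mean Euler characteristic of the $k$-dimensional sections of the excursion set,
\[
\chi_k(u;t):=\int_{O(n+1)}\chi\big(\{Z(\cdot,t)\ge u\}\cap g\Sp^k\big)\,dg ,
\]
where $dg$ is the Haar probability measure and $\Sp^k$ is a great subsphere. By the spherical Crofton formula \cite[Ch.~13]{AT}, the vector $(\chi_0,\dots,\chi_n)$ is a fixed invertible linear transform of the vector of Lipschitz-Killing curvatures. Hence the two families have the same linear combinations. On $\Sp^2$, the area, the boundary length and the Euler characteristic of the excursion set are
\[
A=2\pi\chi_0,\qquad \mathcal{L}=2\pi\chi_1,\qquad \chi=\chi_2 .
\]

A stationary sequence is $I(d)$, $0<d<1/2$, if its autocovariance is asymptotic to a positive multiple of $\tau^{2d-1}$. It has short memory if its autocovariance is absolutely summable. A vector of long memory sequences is fractionally cointegrated if some non-zero linear combination has a faster covariance decay than the components; see \cite{Rob}.

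Caponera, Marinucci and Vidotto \cite{CMV} discovered that areas and boundary lengths on $\Sp^2$ are fractionally cointegrated. Starting from the expansions in \cite{MRV1,MRV2}, they cancel the leading Wiener chaos, which has order one or two. For areas alone they also give a sufficient condition for short memory. They do not treat the Euler characteristic, and their statistical application rests on a conjecture about the averaged periodogram.

Several other works concern the chaos structure of these functionals. Stecconi and Todino \cite{ST} expand nodal volumes to all orders. Marinucci and Stecconi \cite{MS} compute the second chaos of all Lipschitz-Killing curvatures of random eigenfunctions, by differentiating the mean with respect to the variance. D\"uker, Ruiz-Medina and Zoubouloglou \cite{DRZ} prove non-central limit theorems governed by the most persistent non-zero Hermite terms, and apply them to the excursion area. To find the memory of a combination of curvatures one must know which terms survive, and their order can be arbitrarily high.

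Theorem \ref{main} solves this problem under a non-degeneracy condition on $J$, which is necessary and sufficient for our formula to be exact. It covers all curvatures, all finite sets of levels and all dimensions $n\ge2$. Without the condition, the formula remains an upper bound for the memory. Theorem \ref{per} settles the conjecture of \cite{CMV} under Condition B, whenever its normalizing constant is non-zero.

The proof of Theorem \ref{main} starts from Cheng's formula \cite{Cheng} for the mean Euler characteristic of a non-centered field. The combination of Euler characteristic computations with Crofton's formula is familiar from work on weakly non-Gaussian Euclidean fields \cite{Mat,MK}. Coefficients that are polynomial in $k$ appear there at orders three and four, and the three cubic forms used below are the skewness parameters of that literature.

\medskip
\noindent\textbf{Notation.} We write $\phi$ for the standard normal density, $H_q$ for the Hermite polynomials, $(x)_j=x(x+1)\cdots(x+j-1)$ and $x_+=\max(x,0)$. The sum of the principal $m\times m$ minors of a matrix $S$ is $e_m(S)$. An integral with no domain indicated is over $\Sp^n$, with the uniform probability measure. A homogeneous polynomial and its symmetric multilinear form are denoted by the same letter; in $M[h^r,1^s]$ the exponents count repeated arguments.

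\subsection{From the memory of the field to the memory of a functional}

Let $X=X(Z)$ be a square-integrable function of the field at one time, and put $X(t)=X(Z(\cdot,t))$. Expand $X$ in products of Hermite polynomials of the standardized $a_{\ell m}$. For a finitely supported sequence $\nu=(\nu_\ell)$ of non-negative integers, let $X_\nu$ collect the terms having total degree $\nu_\ell$ in the multipole $\ell$, for each $\ell$. By orthogonality,
\begin{equation}\label{cov}
\Cov(X(0),X(\tau))=\sum_{\nu\ne0}\E[X_\nu^2]\prod_\ell r_\ell(\tau)^{\nu_\ell}.
\end{equation}
Much as in \cite{DRZ}, we give $\nu$ the weight $W(\nu):=\nu_0\beta_0+\beta\sum_{\ell\ge1}\nu_\ell$, with $0\cdot\infty=0$.

\begin{lemma}\label{lcov}
Let $0<\theta<\infty$, and suppose that $X_\nu=0$ whenever $0<W(\nu)<\theta$. Then
\begin{equation}\label{const}
\lim_{\tau\to\infty}\tau^\theta\Cov(X(0),X(\tau))=c:=\sum_{W(\nu)=\theta}\E[X_\nu^2]\prod_\ell c_\ell^{\nu_\ell}<\infty .
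\end{equation}
\end{lemma}

\begin{proof}
If $\beta_0=\infty$, replace it by a number larger than $\theta$ and take $c_0=0$. Choose $\tau_0$ so that $|r_0(\tau)|\le(\tau_0/\tau)^{\beta_0}$ and $|r_\ell(\tau)|\le(\tau_0/\tau)^\beta$ for all $\ell,\tau\ge1$. For $\tau\ge\tau_0$, each term of \eqref{cov} is then bounded in absolute value by $\E[X_\nu^2](\tau_0/\tau)^\theta$. Dominated convergence gives the result.
\end{proof}

To decide which $X_\nu$ vanish we use the shifted mean
\[
M(h):=\E X(Z+h),\qquad M_q(h):=\frac{d^q}{ds^q}M(sh)\Big|_{s=0}.
\]
By the Cameron-Martin formula, on finite sums of the multipoles that are present, $M$ is the generating function of the Hermite coefficients of $X$. So, for $\nu$ supported on these multipoles and $q=|\nu|:=\sum_\ell\nu_\ell$,
\begin{equation}\label{CM}
X_\nu\neq0\iff\text{the $q$-linear form $M_q$ is not zero on }\prod_\ell E_\ell^{\nu_\ell}.
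\end{equation}

\section{Main Results}

\subsection{Cointegrating spaces of all orders}

Put $\kappa:=\sigma^{-2}$, and define polynomials $Q_k$ and $P_k$ of degree $k$ by
\[
\sum_{k\ge0}Q_k(z)\frac{s^k}{k!}=e^{zs+(\kappa-1)s^2/2},\qquad P_k:=|\Sp^k|\,(2\pi\kappa)^{-k/2}Q_k ,
\]
where $|\Sp^k|$ is the volume of $\Sp^k$ and $|\Sp^0|=2$. A \emph{system} is a vector
\[
V(t)=\big(\chi_{k_1}(u_1;t),\dots,\chi_{k_p}(u_p;t)\big)'
\]
in which the pairs $(k_i,u_i)$ are distinct. The \emph{full system} at $N$ distinct levels contains all $n+1$ functionals at each level. For $\gamma\in\mathbb{R}^p$ and integers $a,b\ge0$, let
\begin{equation}\label{mu}
\mu_{a,b}=\mu_{a,b}(\gamma):=\sum_{i=1}^p\gamma_i\,(-1)^a\big(\phi P_{k_i}^{(b)}\big)^{(a)}(u_i).
\end{equation}
These moments vanish for $b>n$. Give them the weights
\[
w(a,b):=\begin{cases}\beta_0,&a=b=0,\\ (a+1)\alpha,&a\ge1,\ b=0,\\ a\alpha+(b+1)\beta,&b\ge1,\end{cases}
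\]
and define
\[
\theta(\gamma):=\min\{w(a,b):\mu_{a,b}(\gamma)\neq0\}.
\]
The next condition is assumed only where we say so.

\begin{itemize}
\item \textbf{Condition C.} (\emph{Non-degeneracy}) The three cubic forms
\[
\int h^3,\qquad \int h|\nabla h|^2,\qquad \int|\nabla h|^2\Delta h
\]
are linearly independent on $E_J$.
\end{itemize}

\begin{theorem}\label{main}
Assume Conditions A and B.
\begin{enumerate}
\item[(i)] For every system and every $\gamma\ne0$, the exponent $\theta(\gamma)$ is finite, and there is $c(\gamma)\in[0,\infty)$ such that
\[
\Cov\big(\gamma'V(0),\gamma'V(\tau)\big)=\big(c(\gamma)+o(1)\big)\,\tau^{-\theta(\gamma)},\qquad\tau\to\infty .
\]
\item[(ii)] We have $c(\gamma)>0$ for all systems and all $\gamma\neq0$ if and only if Condition C holds.
\item[(iii)] Condition C holds if $J$ contains two even integers, one of which may be $0$.
\end{enumerate}
\end{theorem}

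Thus, under Condition C, $\gamma'V$ is $I\big((1-\theta(\gamma))/2\big)$ when $\theta(\gamma)<1$, and it has short memory exactly when $\theta(\gamma)>1$. For each $\eta>0$, the vectors $\gamma$ giving an autocovariance $o(\tau^{-\eta})$ are precisely the solutions of the finite linear system
\[
\mu_{a,b}(\gamma)=0\quad\text{whenever }w(a,b)\le\eta .
\]

The proof needs five lemmas. We use three operators on polynomials:
\[
D=\frac{d}{dz},\qquad U=z-D,\qquad K=UD+\kappa D^2=zD+(\kappa-1)D^2 .
\]
The generating function gives $DQ_k=kQ_{k-1}$, $\partial_\kappa Q_k=\frac12D^2Q_k$ and
\begin{equation}\label{rec}
Q_k=zQ_{k-1}+(\kappa-1)(k-1)Q_{k-2}.
\end{equation}
We therefore have
\begin{equation}\label{alg}
DU=UD+1,\qquad KP_k=kP_k,\qquad \sigma\partial_\sigma P_k=(k-\kappa D^2)P_k=UDP_k .
\end{equation}
For an operator $O$, put $\langle O\rangle:=\sum_i\gamma_i\phi(u_i)(OP_{k_i})(u_i)$. Since $-(\phi P)'=\phi\,UP$, we have $\mu_{a,b}=\langle U^aD^b\rangle$.

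\begin{lemma}\label{lmom}
For the full system at $N$ levels, the map $\gamma\mapsto(\mu_{a,b})_{a+b<q,\ b\le n}$ has rank $\sum_{b=0}^n\min\{N,(q-b)_+\}$. In particular, it is onto if $N\ge q$. For any system and any $\gamma\ne0$, there is $a\ge1$ with $\mu_{a,0}\ne0$.
\end{lemma}

\begin{proof}
The operators $U^aD^b$ with $a+b<q$ span the same space as the operators $z^aD^b$ with $a+b<q$. At each level $u$, the polynomial $P_{(u)}=\sum_{i:u_i=u}\gamma_iP_{k_i}$ is an arbitrary polynomial of degree at most $n$. Hence the numbers $y_{u,b}=\phi(u)P_{(u)}^{(b)}(u)$, $0\le b\le n$, are linear coordinates for $\gamma$. In these coordinates $\langle z^aD^b\rangle=\sum_uu^ay_{u,b}$. This gives one Vandermonde block for each $b$, and the rank follows.

For the last claim, let $f(s)=\sum_i\gamma_i(\phi P_{k_i})(u_i-s)$. This function is analytic, tends to zero at infinity, and satisfies $f^{(a)}(0)=\mu_{a,0}$. It is not identically zero, because the functions $s^je^{us}$ are linearly independent. So it is not constant.
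\end{proof}

In the next lemma time is fixed and $\Psi_r(v):=\int_v^\infty Q_r(z)\phi(z)\,dz$. Formula \eqref{mean} is a form of \cite[Theorem 3.11]{Cheng}. We derive it because we allow the Hessian of $Z$ to have a degenerate law.

\begin{lemma}\label{lmean}
Each $\chi_k(u;t)$ is square integrable. For $h\in C^\infty(\Sp^k)$, the mean of $\chi(\{Z+h\ge u\}\cap\Sp^k)$ is
\begin{equation}\label{mean}
(2\pi\kappa)^{-k/2}\int_{\Sp^k}e^{-\kappa|\nabla h|^2/2}\sum_{m=0}^k(-\kappa)^me_m(\nabla^2h)\,\Psi_{k-m}(u-h)\,d\mathrm{vol}.
\end{equation}
Its derivative with respect to $h$, in the direction $\eta$, is
\begin{equation}\label{var}
(2\pi\kappa)^{-k/2}\int_{\Sp^k}\eta\,e^{-\kappa|\nabla h|^2/2}\sum_{m=0}^k(-\kappa)^me_m(\nabla^2h)\,(\phi Q_{k-m})(u-h)\,d\mathrm{vol}.
\end{equation}
\end{lemma}

\begin{proof}
The case $k=0$ is immediate, so let $k\ge1$. We use the following standard form of the Kac-Rice formula (\cite[Ch.~6]{AW}, \cite[Ch.~12]{AT}). Let $f$ be a $C^3$ Gaussian field on a closed manifold, with $(f(x),\nabla f(x))$ non-degenerate for every $x$. Then almost surely $f$ is Morse and $u$ is a regular value, and
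\[
\E\chi(f\ge u)=\int\E\big[\det(-\nabla^2f)\mathbf{1}_{f\ge u}\,\big|\,\nabla f=0\big]\,p_{\nabla f}(0)\,d\mathrm{vol},
\]
the integral being over the manifold. Also, $|\chi(f\ge u)|$ is at most the number of critical points of $f$.

\emph{Square integrability.} By Jensen's inequality and isotropy, it suffices that the number of critical points of $Z|_{\Sp^k}$ be square integrable. With finitely many multipoles this number is bounded, by B\'ezout's theorem. Otherwise we use \cite[Theorem 1.6]{GS}: the second moment is finite for a $C^3$ Gaussian field on a compact manifold whose $2$-jet is non-degenerate at each point. To check the hypothesis, note that $(Z,\Delta Z)$, $\nabla Z$ and the traceless Hessian are independent, by isotropy. The first is non-degenerate because at least two multipoles are present. The other two take values in irreducible representations of $O(n)$, and they are non-zero because some $\ell\ge2$ is present. Non-degeneracy passes to the restriction to $\Sp^k$.

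\emph{The mean.} Differentiating the covariance shows that $Z$, $\nabla Z$ and $\Xi:=\kappa\nabla^2Z+ZI$ are independent at each point, and that
\[
\E[\Xi_{ij}\Xi_{rs}]=\kappa^2\Gamma''(1,0)(\delta_{ij}\delta_{rs}+\delta_{ir}\delta_{js}+\delta_{is}\delta_{jr})+(\kappa-1)\delta_{ij}\delta_{rs}.
\]
In Wick's formula for a determinant, the fully symmetric first term cancels. Hence a principal minor of $\Xi$ of size $2j$ has mean $(2j-1)!!(\kappa-1)^j$, and a principal minor of $zI-\Xi$ of size $r$ has mean $Q_r(z)$. Diagonalizing a symmetric matrix $S$, we obtain
\[
\E\det(zI-\Xi-\kappa S)=\sum_m(-\kappa)^me_m(S)Q_{k-m}(z).
\]
Since $-\nabla^2(Z+h)=\kappa^{-1}(ZI-\Xi-\kappa\nabla^2h)$, formula \eqref{mean} follows.

\emph{The derivative.} Varying $h$ inside $\Psi_{k-m}(u-h)$ produces \eqref{var}. We must show that the variation through $y=\nabla h$ and $S=\nabla^2h$ is zero. Define the Newton tensors (see \cite{Rei}) by $T_m=e_m(S)I-ST_{m-1}$, with $T_m=0$ for $m<0$. They satisfy
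\begin{equation}\label{newton}
T_k=0,\qquad \delta e_m=\tr(T_{m-1}\,\delta S),\qquad \dv T_m=-(k-m)T_{m-1}y .
\end{equation}
For the last identity, write $T_m$ with the generalized Kronecker symbol and use that $\nabla_iS_{jr}+y_i\delta_{jr}$ is symmetric in $i,j$ on the unit sphere.

After one integration by parts, the variation in question is a constant times the integral of $e^{-\kappa|y|^2/2}\langle\nabla\eta,Y\rangle$. With $\Psi$ and $\phi Q$ evaluated at $u-h$, the vector field $Y$ is
\begin{align*}
Y&=\sum_{m=0}^k(-\kappa)^m\Big[\big(-\kappa e_my+\kappa T_{m-1}Sy-\dv T_{m-1}\big)\Psi_{k-m}-\phi Q_{k-m}T_{m-1}y\Big]\\
&=\sum_{m=0}^{k-1}(-\kappa)^{m+1}\big[\Psi_{k-m}-\phi Q_{k-m-1}-\kappa(k-m-1)\Psi_{k-m-2}\big]T_my .
\end{align*}
By \eqref{rec}, $-(\phi Q_{r-1})'=\phi\,(Q_r-\kappa(r-1)Q_{r-2})$. Integrating this identity shows that each bracket in the last line vanishes.
\end{proof}

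From now on $M$ is the shifted mean of $X=\gamma'V$. Averaging \eqref{mean} over rotations defines it for all smooth $h$ and all $\sigma>0$. On any finite-dimensional space of functions $h$, it is smooth and its derivatives have polynomial growth.

\begin{lemma}\label{lker}
There are homogeneous polynomials $M_{q;a,b}(h)$ of degree $q$, smooth in $\sigma$ and independent of the system and of $\gamma$, such that
\begin{equation}\label{ker}
M_{q+s}[h^q,1^s]=\sum_{a+b<q,\ b\le n}\mu_{a+s,b}\,M_{q;a,b}(h),\qquad q\ge1,\ s\ge0 .
\end{equation}
Moreover $M_{q;0,0}=0$ for $q\ge2$. The first few of the leading forms $\Lambda_{a,b}:=M_{a+b+1;a,b}$ are
\begin{equation}\label{low}
\begin{gathered}
\Lambda_{0,0}=\int h,\qquad\Lambda_{1,0}=\int h^2,\qquad\Lambda_{0,1}=\frac\kappa n\int|\nabla h|^2,\qquad \Lambda_{2,0}=\int h^3,\\
\Lambda_{1,1}=\frac{3\kappa}n\int h|\nabla h|^2,\qquad\Lambda_{0,2}=-\frac{3\kappa^2}{2n(n-1)}\int|\nabla h|^2\Delta h .
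\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Great subspheres are totally geodesic. So averaging \eqref{var} over rotations replaces $\int_{\Sp^k}d\mathrm{vol}$ by $|\Sp^k|\int\E_\Pi$, and $(\nabla h,\nabla^2h)$ by $(\Pi y,\Pi S\Pi)$. Here $y$ and $S$ are the gradient and Hessian of $h$ on $\Sp^n$, and $\Pi$ is the projection onto a uniform random $k$-plane of the tangent space.

Take an orthonormal basis whose first vector is parallel to $y$. Let $e'$ be the average of the principal $m\times m$ minors of $S$ that contain the index $1$, and $e''$ the average of those that do not. If one of the two families is empty, set $e'=e''$. We claim that
\begin{gather}
\E_\Pi\big[|\Pi y|^{2j}e_m(\Pi S\Pi)\big]=k(k-1)\cdots(k-m+1)\,R_{j,m}(k),\notag\\
R_{j,m}(k):=\frac{|y|^{2j}}{m!}\left[\frac{(k/2)_j}{(n/2)_j}\,e''+\frac mn\,\frac{(k/2+1)_j}{(n/2+1)_j}\,(e'-e'')\right].\label{R}
\end{gather}
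This is clear for $k=0$, so let $k\ge1$. We have $|\Pi y|^2=|y|^2\Pi_{11}$, and the Beta law of $\Pi_{11}$ gives $\E\Pi_{11}^j=(k/2)_j/(n/2)_j$. Expand $e_m(\Pi S\Pi)$ by the Cauchy-Binet formula. Sign changes of the coordinates remove the non-principal minors. Permutations of the indices $2,\dots,n$ then allow us to replace the minors of $S$ by $e'$ or $e''$. The principal minors of $\Pi$ sum to $\binom km$. Those containing the index $1$ sum to $\binom{k-1}{m-1}\Pi_{11}$, because deleting the first row and column of $\Pi$ leaves, apart from zeros, the eigenvalues $1-\Pi_{11}$ and $1$ ($k-1$ times). The expectation therefore equals
\[
|y|^{2j}\Big[\tbinom km\E[\Pi_{11}^j]\,e''+\tbinom{k-1}{m-1}\E[\Pi_{11}^{j+1}]\,(e'-e'')\Big],
\]
which proves the claim.

Note that $R_{j,m}$ is homogeneous of degree $2j+m$ in $h$, and is a polynomial of degree at most $j$ in $k$. By \eqref{alg} we may replace $k$ by the operator $K$. The falling factorial is absorbed by $D^mQ_k=k\cdots(k-m+1)Q_{k-m}$. Now use \eqref{var} to compute $\frac d{ds}M(sh)$, and expand in $s$ by means of
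\[
(\phi P)(u-sh)=\sum_a\frac{(sh)^a}{a!}\,\phi(u)\,(U^aP)(u).
\]
The result is
\begin{equation}\label{Mq}
M_q(h)=(q-1)!\sum_{i+2j+m=q-1}\frac{(-\kappa/2)^j(-\kappa)^m}{i!\,j!}\int h^{i+1}\big\langle U^iD^mR_{j,m}(K)\big\rangle ,
\end{equation}
where $m\le n$.

Each operator in \eqref{Mq} has degree at most $q-1$ in $U$ and $D$. Using $DU=UD+1$, rewrite it as a combination of the $U^aD^b$ with $a+b<q$. This gives \eqref{ker} for $s=0$. The coefficients $M_{q;a,b}$ are polynomials in $\kappa$. They are also homogeneous polynomials in $h$, since by Lemma \ref{lmom} each equals $M_q$ for a suitable system and $\gamma$. Adding a constant to $h$ is the same as subtracting it from all the levels. Differentiating in this constant turns $\mu_{a,b}$ into $\mu_{a+1,b}$, which proves \eqref{ker} for every $s$.

We have $K=(U+\kappa D)D$, and $R_{j,0}(0)=0$ for $j\ge1$. So every term of \eqref{Mq} except $U^{q-1}$ has $D$ as a right factor. Hence $M_{q;0,0}=0$ for $q\geq2$.

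Finally, insert $R_{0,1}=\Delta h/n$, $R_{0,2}=e_2(S)/(n(n-1))$ and $R_{1,0}=|y|^2k/n$ in \eqref{Mq}. This yields \eqref{low}, after using $\int h\Delta h=-\int|y|^2$, $\int h^2\Delta h=-2\int h|y|^2$ and, from \eqref{newton},
\[
\int h\big(2e_2(S)-(n-1)|y|^2\big)=-\int\langle T_1y,y\rangle=-\frac32\int|y|^2\Delta h .\qedhere
\]
\end{proof}

Lemma \ref{lker} shows that vanishing moments force chaoses to vanish. The next two lemmas provide the converse. Let $G^n_\ell$ be the Gegenbauer polynomial of degree $\ell$ for $\Sp^n$, normalized by $G^n_\ell(1)=1$. We recall from \cite[Ch.~2]{AH} that
\begin{gather}
G^n_\ell(v)=\ell!\sum_{j\le\ell/2}\frac{(-1/4)^j(1-v^2)^jv^{\ell-2j}}{j!\,(\ell-2j)!\,(n/2)_j},\label{geg}\\
(G^n_\ell)'=\frac{\lambda_\ell}nG^{n+2}_{\ell-1},\qquad\big((1-v^2)^{n/2}G^{n+2}_{\ell-1}\big)'=-n(1-v^2)^{n/2-1}G^n_\ell\quad(\ell\ge1).\label{geg2}
\end{gather}
We also use Dougall's linearization formula \cite[\S6.8]{AAR}. It implies that, for $n\ge2$, the product $G^n_iG^n_j$ is a combination with strictly positive coefficients of the $G^n_r$ with $r=|i-j|,|i-j|+2,\dots,i+j$.

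\begin{lemma}\label{lzon}
If $\ell\ge2$ is even and $h(x)=G^n_\ell(x_1)$, then $\Lambda_{0,b}(h)>0$ for $1\le b\le n$.
\end{lemma}

\begin{proof}
The terms of top degree in \eqref{Mq} can be computed as if $U$ and $D$ commuted. For $q=b+1$, the coefficient of $D^b$ comes from $i=0$ and from the term $(\kappa D^2)^j$ of $K^j$. By \eqref{R},
\[
\Lambda_{0,b}(h)=b!(-\kappa)^b\int h\sum_{2j+m=b}\frac{(-1/4)^j|y|^{2j}}{j!\,m!}\left[\frac{e''}{(n/2)_j}+\frac mn\,\frac{e'-e''}{(n/2+1)_j}\right].
\]
Let $h=g(v)$ with $v=x_1$. Since $\nabla^2v=-vI$,
\[
|y|^2=(1-v^2)(g')^2,\qquad e''=(-vg')^m,\qquad e'-e''=(1-v^2)g''(-vg')^{m-1}.
\]
(For $m=0$ the last quantity is not needed. For $m=n$ we have $j=0$, and only $e'$ enters.) Summing by \eqref{geg},
\[
\Lambda_{0,b}(h)=\kappa^b\int g\,\Big[(g')^bG^n_b-\frac{1-v^2}n\big((g')^b\big)'G^{n+2}_{b-1}\Big].
\]
The density of $v$ is proportional to $(1-v^2)^{n/2-1}$. By \eqref{geg2}, this weight times the bracket is the derivative of $-\frac1n(g')^b(1-v^2)^{n/2}G^{n+2}_{b-1}$. Hence $\Lambda_{0,b}(h)$ is a positive multiple of
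\begin{equation}\label{pos}
\int_{-1}^1g'(v)^{b+1}\,G^{n+2}_{b-1}(v)\,(1-v^2)^{n/2}\,dv .
\end{equation}

Now take $g=G^n_\ell$ and drop the superscript $n+2$. Then $g'$ is a positive multiple of $G_{\ell-1}$. By orthogonality, \eqref{pos} is positive if $(G_{\ell-1})^{b+1}$ contains $G_{b-1}$ with a positive coefficient. By Dougall's formula, $(G_{\ell-1})^2$ contains $G_0$, $G_2$ and $G_\ell$, and no coefficient is ever negative. This settles $b=1$. It also settles $b=2$, because $G_\ell G_{\ell-1}$ contains $G_1$. We pass from $b$ to $b+2$ because $G_2G_{b-1}$ contains $G_{b+1}$.
\end{proof}

\begin{lemma}\label{lind}
Assume Condition C. Then $I_*$ contains an even integer. Moreover, for every $q\ge2$, the forms $\Lambda_{a,b}$ with $a+b=q-1$ and $b\le n$ are linearly independent on $E_J$.
\end{lemma}

\begin{proof}
If $I_*$ contained only odd integers, $|\nabla h|^2\Delta h$ would be an odd function for every $h\in E_J$, and the third cubic form would vanish. Also, $J$ has at least two elements, since $\int h|\nabla h|^2=\frac{\lambda_\ell}2\int h^3$ on $E_\ell$. By \eqref{low}, this proves the case $q=2$. The case $q=3$ is Condition C.

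For the induction step we differentiate the mean with respect to the covariance, a device also used in \cite{MS}. Let $Z'$ be an isotropic Gaussian element of $E_\ell$ with unit pointwise variance, independent of $Z$. By scaling \eqref{mean}, the shifted mean for an isotropic field with variance $\rho$ and derivative variance $\sigma^2$ is a smooth function $M(h;\rho,\sigma^2)$, which depends on nothing else in the law of the field. Applying this to $Z+\sqrt\varepsilon Z'$ gives
\[
\E M(h+\sqrt\varepsilon Z';1,\sigma^2)=M(h;1+\varepsilon,\sigma^2+\varepsilon\lambda_\ell/n).
\]
Differentiating at $\varepsilon=0$, we obtain
\[
\E M''(h)[Z',Z']=2\partial_\rho M(h)+\frac{\kappa\lambda_\ell}n\,\sigma\partial_\sigma M(h).
\]
The case $\ell=0$ identifies $2\partial_\rho M(h)$ with $M''(h)[1,1]$. Taking $q-2$ derivatives at the origin, in the direction $h$, gives
\begin{equation}\label{trace}
\E M_q[h^{q-2},Z',Z']=M_q[h^{q-2},1,1]+\frac{\kappa\lambda_\ell}n\,\sigma\partial_\sigma M_{q-2}(h).
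\end{equation}
Here $\gamma$ and the levels are held fixed. By \eqref{alg},
\begin{equation}\label{dsig}
\sigma\partial_\sigma\mu_{a,b}=\langle U^aD^bUD\rangle=\mu_{a+1,b+1}+b\,\mu_{a,b}.
\end{equation}

Let $q\ge4$, and suppose that $\sum_{a+b=q-1}x_{a,b}\Lambda_{a,b}=0$ on $E_J$. All such sums are over $b\le n$, and we put $x_{a,n+1}=0$. By Lemma \ref{lmom}, there are a system and a vector $\gamma$ with $\mu_{a,b}=0$ for $a+b<q-1$ and $\mu_{a,b}=x_{a,b}$ for $a+b=q-1$. Then $M_q=0$ on $E_J$. For $h\in E_J$, the left side of \eqref{trace} thus vanishes for two different values of $\lambda_\ell$. So both $M_q[h^{q-2},1,1]$ and $\partial_\sigma M_{q-2}(h)$ vanish. By \eqref{ker} and \eqref{dsig}, this says that
\[
\sum_{a+b=q-3}x_{a+2,b}\Lambda_{a,b}=0,\qquad\sum_{a+b=q-3}x_{a+1,b+1}\Lambda_{a,b}=0\qquad\text{on }E_J .
\]
By the statement for $q-2$, we get $x_{a,b}=0$ whenever $a\ge1$. Only $x_{0,q-1}$ remains, and only if $q-1\le n$. It vanishes by Lemma \ref{lzon}.
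\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $X=\gamma'V$ and $\theta=\theta(\gamma)$.

(i) By Lemma \ref{lmom}, $\theta$ is finite. Let $\nu\ne0$ be such that $X_\nu\ne0$, and put $s=\nu_0$ and $r=|\nu|-s$. We show that $W(\nu)\ge\theta$.

If $r=0$, then \eqref{CM} and \eqref{ker} give $0\ne M_s[1^s]=\mu_{s-1,0}$. Hence $W(\nu)=s\beta_0\ge w(s-1,0)\ge\theta$.

If $r\ge1$, then by polarization $M_{r+s}[h^r,1^s]\ne0$ for some $h$ with $\int h=0$. For such $h$ we have $M_{r;0,0}(h)=0$, also when $r=1$. So $\mu_{a+s,b}\ne0$ for some $(a,b)\ne(0,0)$ with $a+b<r$. For every such pair,
\begin{equation}\label{wt}
W(\nu)=s\beta_0+r\beta\ge(s+a)\alpha+(b+1)\beta\ge w(a+s,b).
\end{equation}
Again $W(\nu)\ge\theta$. Lemma \ref{lcov} now gives (i), with $c(\gamma)$ as in \eqref{const}.

(iii) Let $h_1,h_2,h_3$ be eigenfunctions of $-\Delta$ with eigenvalues $l_1,l_2,l_3$. Then
\[
\int h_1\langle\nabla h_2,\nabla h_3\rangle=\frac{l_2+l_3-l_1}2\int h_1h_2h_3 .
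\]
Up to non-zero constants, the three trilinear forms are therefore $\int h_1h_2h_3$ multiplied by $1$, by $l_1+l_2+l_3$, and by $\sum_{\rm cyclic}l_1(l_2+l_3-l_1)$. Let $\ell<\ell'$ be even elements of $J$, with eigenvalues $\lambda<\lambda'$. Evaluate the forms at the zonal harmonics of degrees $(\ell,\ell,\ell)$, $(\ell',\ell',\ell')$ and $(\ell,\ell',\ell')$. The triple integrals are positive by Dougall's formula. The three multiplier vectors are
\[
(1,3\lambda,3\lambda^2),\qquad(1,3\lambda',3\lambda'^2),\qquad(1,\lambda+2\lambda',4\lambda\lambda'-\lambda^2).
\]
Their determinant is $-6(\lambda'-\lambda)^3\ne0$.

(ii) \emph{Sufficiency.} Assume Condition C. We must find one positive term in \eqref{const}.

Suppose first that $\beta_0\le\beta$, so that $\alpha=\beta_0$ and $c_0>0$. Among the pairs with $\mu_{a,b}\ne0$ and $w(a,b)=\theta$, take the one with the smallest $b$. If $b=0$, then $M_{a+1}[1^{a+1}]=\mu_{a,0}\ne0$ gives a positive term of weight $\theta$. If $b\ge1$, consider the terms of \eqref{ker} for $M_{a+b+1}[h^{b+1},1^a]$. Every pair $(a',b')\ne(0,b)$ with $a'+b'\le b$ has $b'<b$ and $w(a+a',b')\le\theta$. So $\mu_{a+a',b'}=0$, and
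\[
M_{a+b+1}[h^{b+1},1^a]=\mu_{a,b}\,\Lambda_{0,b}(h).
\]
By Lemmas \ref{lzon} and \ref{lind}, this is non-zero for some $h\in E_\ell$ with $\ell\in I_*$. The corresponding $\nu$ has weight $a\beta_0+(b+1)\beta=\theta$ and gives a positive term.

Suppose next that $\beta_0>\beta$. Then $J=I_*$, and $w(a,b)=(a+b+1)\beta$ for $(a,b)\ne(0,0)$. If $\mu_{0,0}\ne0$ and $\theta=\beta_0$, the first chaos gives a positive term. Otherwise $\theta=q\beta$ with $q\ge2$. In that case the moments with $0<a+b<q-1$ vanish, and some moment with $a+b=q-1$ does not. As $M_{q;0,0}=0$, we have $M_q=\sum_{a+b=q-1}\mu_{a,b}\Lambda_{a,b}$. By Lemma \ref{lind}, this form is non-zero on $E_J$. So $X_\nu\ne0$ for some $\nu$ supported on $I_*$ with $|\nu|=q$, and this gives a positive term.

\emph{Necessity.} Suppose that Condition C fails. In each case we use Lemma \ref{lmom} to find $\gamma$ with $\theta(\gamma)=3\beta$ and $c(\gamma)=0$.

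If $\beta_0>\beta$, take $\mu_{0,0}=\mu_{1,0}=\mu_{0,1}=0$. Let $(\mu_{2,0},\mu_{1,1},\mu_{0,2})$ be the coefficients of a non-trivial relation among $\Lambda_{2,0},\Lambda_{1,1},\Lambda_{0,2}$ on $E_J$. Then $M_1=M_2=0$, so a positive term in \eqref{const} would need $|\nu|=3$ and support in $I_*$. But $M_3=0$ on $E_J$.

If $\beta_0\le\beta$, then $0\in J$, so by (iii) all elements of $I_*$ are odd. Take $\mu_{0,2}=1$, and let all other moments of weight at most $3\beta$ vanish. By the proof of (i), in particular \eqref{wt}, a non-zero $X_\nu$ of weight $3\beta$ has $s=0$ and $r=3$. The relevant form is then $M_3=\Lambda_{0,2}$, which vanishes on odd functions.
\end{proof}

When the monopole is exactly as persistent as the leading multipoles, the ranks have a closed form.

\begin{corollary}\label{rank}
Assume Conditions A and B, with $d_0=d_*=d$ and with an even integer in $I_*$. For $q\ge0$, let $\mathcal{C}_q$ be the space of those $\gamma$ for which $\gamma'V$ has autocovariance $o(\tau^{-q(1-2d)})$.
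\begin{enumerate}
\item[(i)] For the full system at any $N$ distinct levels,
\[
\dim\mathcal{C}_q=\sum_{b=0}^n\big(N-(q-b)_+\big)_+ .
\]
The decay exponents that occur are exactly $q(1-2d)$, $1\le q\le N+n$. A non-zero short memory combination exists if and only if $(N+n)(1-2d)>1$.
\item[(ii)] For one functional $\chi_k$ at $N$ distinct levels, $\dim\mathcal{C}_q=(N-q-k)_+$ whenever $q>k$.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition C holds by Theorem \ref{main}(iii), and $w(a,b)=(a+b+1)(1-2d)$. So $\mathcal{C}_q$ is defined by the equations $\mu_{a,b}=0$, $a+b<q$. Lemma \ref{lmom} gives the dimension in (i). It decreases strictly with $q$ until it reaches zero at $q=N+n$, which proves the remaining claims of (i).

For (ii), the polynomials $U^aD^bP_k$ with $a+b<q$ and $b\le k$ have degrees $k+a-b$. If $q>k$, they span the polynomials of degree less than $q+k$. The conditions thus form a Vandermonde system.
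\end{proof}

\begin{remark}
Condition C fails, for example, if $d_0<d_*$ and $I_*$ has a single element. This is the asymptotically monochromatic case of \cite{MRV2}. Theorem \ref{main}(i) still applies there. However, some combinations decay faster than $\tau^{-\theta(\gamma)}$, and we do not determine their exact rate.
\end{remark}

\subsection{Consistency of the averaged periodogram}

For a stationary sequence $X(t)$ and $\omega_j=2\pi j/T$, put
\[
\widehat X(\omega_j)=\frac1{\sqrt{2\pi T}}\sum_{t=1}^TX(t)e^{-i\omega_jt},\qquad\widehat F_X(\omega_m)=\frac{2\pi}T\sum_{j=1}^m|\widehat X(\omega_j)|^2 .
\]
Let $F_X(\omega)$ be the spectral measure of $(0,\omega]$. Robinson \cite{Rob} proved that $\widehat F_X(\omega_m)/F_X(\omega_m)\to1$ in probability for a class of linear long memory sequences. Related consistency results for transforms of Gaussian sequences are in \cite{AM,DGH}. Conjecture 9 of \cite{CMV} asks for Robinson's conclusion when $X=\int H_q(Z)$. The following result allows infinite chaos expansions and needs only two moments. Its proof uses the classical tools of truncation and the diagram formula.

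\begin{theorem}\label{per}
Assume Condition B. Let $X$ be a square-integrable functional satisfying the hypothesis of Lemma \ref{lcov}, with $0<\theta<1$ and $c>0$. If $1/m+m/T\to0$, then
\[
\frac{\widehat F_X(\omega_m)}{F_X(\omega_m)}\to1\quad\text{in }L^1,\qquad F_X(\omega_m)\sim\frac c\pi\,\omega_m^\theta\int_0^\infty\frac{\sin x}{x^{1+\theta}}\,dx .
\]
\end{theorem}

\begin{proof}
We may assume that $m\le T/2$ and that $X$ is centered. Put $B=T/m$ and $\zeta(\tau)=m^{-1}\sum_{j=1}^m\cos(\omega_j\tau)$. Then
\[
\widehat F_X(\omega_m)=\frac1{TB}\sum_{s,t=1}^T\zeta(t-s)X(t)X(s),\qquad|\zeta(\tau)|\le\min\Big\{1,\frac B{\operatorname{dist}(\tau,T\mathbb{Z})}\Big\}.
\]
It follows that, for $|\tau|<T$,
\begin{equation}\label{dir}
\Big(1-\frac{|\tau|}T\Big)|\zeta(\tau)|\le\min\Big\{1,\frac B{|\tau|}\Big\},\qquad\frac1B\sum_{|s|<T}|\zeta(s)|\le C\log(em).
\end{equation}

\emph{The mean.} If $\rho$ is the autocovariance of $X$, then
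\[
\E\widehat F_X(\omega_m)=\frac1B\sum_{|\tau|<T}\Big(1-\frac{|\tau|}T\Big)\zeta(\tau)\rho(\tau),\qquad F_X(\omega_m)=\frac1B\sum_{\tau\in\mathbb{Z}}\frac{\sin(2\pi\tau/B)}{2\pi\tau/B}\rho(\tau).
\]
Multiply both sums by $B^\theta$. The terms with $\tau=0$ tend to zero. Write the terms with $\tau\ge1$ as integrals over $x>0$, with $\tau=\lceil Bx\rceil$. Both integrands converge to $cx^{-\theta}\sin(2\pi x)/(2\pi x)$. By \eqref{dir}, they are dominated by the integrable function $Cx^{-\theta}\min(1,1/x)$. Hence
\begin{equation}\label{EF}
\lim B^\theta\,\E\widehat F_X(\omega_m)=\lim B^\theta F_X(\omega_m)=\frac{c\,(2\pi)^\theta}\pi\int_0^\infty\frac{\sin x}{x^{1+\theta}}\,dx ,
\end{equation}
and the last integral is positive. This step also applies when $c=0$.

\emph{Truncation.} Let $X'$ be a finite sum of components $X_\nu$ of weight $\theta$, and let $X''=X-X'$. By \eqref{const}, we can make the constant $c$ of $X''$ as small as we like. The Cauchy-Schwarz inequality gives
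\[
\E|\widehat F_X-\widehat F_{X'}|\le\E\widehat F_{X''}+2\big(\E\widehat F_{X'}\,\E\widehat F_{X''}\big)^{1/2}.
\]
In view of \eqref{EF}, it is enough to prove that $\Var\big(B^\theta\widehat F_{X'}(\omega_m)\big)\to0$.

\emph{The variance.} The variable $X'$ is a finite combination of products of Hermite polynomials. By the diagram formula \cite[Proposition 4.15]{MP},
\[
\Cov\big(X'(t_1)X'(t_2),X'(t_3)X'(t_4)\big)
\]
is a finite linear combination of products of correlations $r_\ell(t_i-t_j)$. Each product runs over the edges of a loopless multigraph on $\{1,2,3,4\}$ which has an edge between $\{1,2\}$ and $\{3,4\}$.

Give an edge the weight $\beta_0$ if $\ell=0$ and the weight $\beta$ otherwise. Let $x_{ij}$ be the total weight between $i$ and $j$. Each vertex carries total weight $\theta$. Therefore, for some $\delta\in(0,\theta]$,
\[
x_{12}=x_{34}=\theta-\delta,\qquad x_{13}=x_{24},\qquad x_{14}=x_{23},\qquad x_{13}+x_{14}=\delta .
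\]
Put $g(\tau)=B/(1+|\tau|)$ and $g_{ij}=g(t_i-t_j)$. In absolute value, $B^{2\theta}$ times the product is at most
\[
C(g_{12}g_{34})^{\theta-\delta}\big[(g_{13}g_{24})^\delta+(g_{14}g_{23})^\delta\big].
\]
Let $f=B^{-1}|\zeta|g^{\theta-\delta}$. By symmetry, the contribution of the graph to the variance is at most
\begin{equation}\label{four}
\frac C{T^2}\sum_{t_1,\dots,t_4=1}^Tf(t_1-t_2)f(t_3-t_4)\,g_{13}^\delta\,g_{24}^\delta .
\end{equation}
For $\eta\in\{0,\delta\}$ and any integer $s$,
\[
g(\tau)^{\theta-\delta}g(\tau-s)^\eta\le1+(g^\theta\mathbf{1}_{g>1})(\tau)+(g^\theta\mathbf{1}_{g>1})(\tau-s).
\]
Since $\theta<1$, we have $B^{-1}\sum_\tau(g^\theta\mathbf{1}_{g>1})(\tau)\le C$. Together with \eqref{dir}, this gives
\[
\sum_{|\tau|<T}f(\tau)g(\tau-s)^\eta\le C\log(em),
\]
uniformly in $s$. Now sum \eqref{four} over $t_4$, using $\eta=\delta$, and then over $t_2$, using $\eta=0$. What remains is at most
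\[
\frac{C\log^2(em)}{T^2}\sum_{t_1,t_3}g_{13}^\delta\le C\,m^{-\delta}\log^2(em)\to0 .\qedhere
\]
\end{proof}

\begin{remark}
For $X=\int H_q(Z)$, every non-zero $X_\nu$ has $|\nu|=q$, so Lemma \ref{lcov} applies with $\theta=q\alpha$. The range considered in \cite[Conjecture 9]{CMV} is $q\alpha<1$. Thus Theorem \ref{per} proves that conjecture, under Condition B, whenever $c>0$. This proviso is implicit in the conjecture, whose denominator is proportional to $c$. It fails, for instance, when $q$ and all elements of $J$ are odd. Under Conditions A, B and C, Theorem \ref{per} also applies to every $\gamma'V$ with $\theta(\gamma)<1$.
\end{remark}

\subsection{An application: narrow-band estimation of $\sigma$}

Let $n=2$. By \eqref{mu}, one functional at level $u$ contributes to $\mu_{a,b}$ the following quantity, multiplied by $\phi(u)$:
\begin{equation}\label{table}
\begin{array}{c|ccc}
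 & b=0 & b=1 & b=2\\ \hline
A & 4\pi H_a(u) & 0 & 0\\
\mathcal{L} & (2\pi)^{3/2}\sigma H_{a+1}(u) & (2\pi)^{3/2}\sigma H_a(u) & 0\\
\chi & 2\sigma^2H_{a+2}(u)+2H_a(u) & 4\sigma^2H_{a+1}(u) & 4\sigma^2H_a(u)
\end{array}
\end{equation}
In \cite{CMV}, $\sigma$ is estimated by a narrow-band regression of length on area at one level. Using two opposite levels removes one more chaos from the residual. Fix $u\ne0$, let
\[
X(t)=A(u;t)+A(-u;t),\qquad Y(t)=\mathcal{L}(u;t)-\mathcal{L}(-u;t),
\]
and define
\[
\widehat\sigma=\frac1u\sqrt{\frac2\pi}\;\frac{\operatorname{Re}\sum_{j=1}^m\widehat X(\omega_j)\overline{\widehat Y(\omega_j)}}{\sum_{j=1}^m|\widehat X(\omega_j)|^2}.
\]

\begin{corollary}
Assume Conditions A and B, with $n=2$. Suppose that $\beta_0<\eta<1$ and $\eta\le3\alpha$. If $1/m+m/T\to0$, then
\[
\widehat\sigma-\sigma=O_p\big((m/T)^{(\eta-\beta_0)/2}\big).
\]
\end{corollary}

\begin{proof}
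By \eqref{table}, $X$ has $\mu_{0,0}\neq0$ and $\mu_{1,0}=\mu_{0,1}=0$. Since $\beta_0<3\alpha$, its exponent is $\beta_0$, and its first chaos makes $c$ positive. Theorem \ref{per} gives $1/\widehat F_X(\omega_m)=O_p((T/m)^{\beta_0})$.

The residual $\varepsilon=Y-\sqrt{\pi/2}\,\sigma uX$ has $\mu_{0,0}=\mu_{1,0}=\mu_{0,1}=0$, so its exponent is at least $3\alpha\ge\eta$. By \eqref{EF} with $\theta=\eta$, we have $\E\widehat F_\varepsilon(\omega_m)=O((m/T)^\eta)$. Finally, as in \cite{Rob,CMV}, the Cauchy-Schwarz inequality gives $|\widehat\sigma-\sigma|\le C(\widehat F_\varepsilon/\widehat F_X)^{1/2}$.
\end{proof}

For $d_0=d_*=d>1/3$ the bound is $(m/T)^{1-2d}$. This is the square of the bound $(m/T)^{1/2-d}$ obtained, conditionally on the conjecture, in \cite[Proposition 10]{CMV}. We make no claim of optimality among all estimators.

\section{Examples on the two-dimensional sphere}

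\emph{The first cointegrating space.} The smallest weights are found among $w(0,0)=\beta_0$, $w(1,0)=2\alpha$ and $w(0,1)=2\beta$. Under Condition C, a combination therefore avoids the slowest possible decay exactly when
\[
\begin{array}{ll}
\mu_{0,0}=0, & \text{if }d_0>2d_*-\frac12,\\[2pt]
\mu_{1,0}=\mu_{0,1}=0, & \text{if }d_0<2d_*-\frac12,\\[2pt]
\mu_{0,0}=\mu_{1,0}=\mu_{0,1}=0, & \text{if }d_0=2d_*-\frac12 .
\end{array}
\]
These counts of one, two and three constraints agree with \cite[Propositions 4 and 5]{CMV}, and they do not increase when Euler characteristics are added. In the first regime, the residual $A(u_1)-\frac{\phi(u_1)}{\phi(u_2)}A(u_2)$ with $u_1\ne u_2$ has exponent $2\alpha$. So the order $2d_*-\frac12$ in \cite[Proposition 1]{CMV} should be read as $2\max(d_0,d_*)-\frac12$.

\emph{A relation at a single level.} For any $u\in\mathbb{R}$, consider
\begin{equation}\label{one}
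\chi(u;t)-\frac{\sqrt2\,\sigma u}{\pi^{3/2}}\,\mathcal{L}(u;t)+\frac{\sigma^2(u^2+1)-1}{2\pi}\,A(u;t).
\end{equation}
Its polynomial $\sum_i\gamma_iP_{k_i}$ is $2\sigma^2(z-u)^2$. Hence $\mu_{0,0}=\mu_{1,0}=\mu_{0,1}=0$ and $\mu_{2,0}=4\sigma^2\phi(u)$, so that $\theta=3\alpha$. By Theorem \ref{main}(i), under Conditions A and B alone, \eqref{one} has short memory whenever $\max(d_0,d_*)<1/3$.

\emph{The number of levels needed for short memory.} In the setting of Corollary \ref{rank}, put $q=\lfloor1/(1-2d)\rfloor$. The sufficient condition of \cite[Proposition 2]{CMV} has a non-zero solution only for at least $q+3$ levels. The exact minimum is $q+1$ levels for areas alone. It is $\max(1,q-1)$ levels when area, length and Euler characteristic are all observed.

\emph{The model simulated in \cite{CMV}.} There the multipoles $0,\dots,10$ all have $d_\ell=0.3$, so Corollary \ref{rank} applies. For the full system at two levels, the spaces $\mathcal{C}_0,\dots,\mathcal{C}_4$ have dimensions $6,5,3,1,0$. The possible covariance decays are exactly
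\[
\tau^{-0.4},\qquad\tau^{-0.8},\qquad\tau^{-1.2},\qquad\tau^{-1.6}.
\]
The first two are the rates observed numerically in \cite{CMV}. The third is attained by \eqref{one}.

\end{document}
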